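# Replanning Can Undo the Benefit of Lookahead in Rebounding Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In rebounding bandits, an arm's reward falls with use and recovers with rest. Leqi, Kılınç-Karzan, Lipton and Montgomery showed that planning $w$ steps ahead and executing the whole plan loses $O(T/w)$ over a horizon $T$. They asked what happens if one replans at every step. We show that the guarantee disappears. There is a finite family of instances such that, for every window $w$, replanning loses $\Omega(T-w)$ on one of them. Even $w=T/2$ leaves a linear gap. We prove an upper bound of the same order, which for long windows is independent of the number of arms and of the retention factors. We also give instances on which, after one initial pull of each arm, greedy play is nearly optimal while replanning with arbitrarily long windows earns an arbitrarily small fraction of the optimum. Finally, we show that the original $O(T/w)$ bound is tight.

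## 1 Introduction

A recommender whose users tire of repeated items must weigh present enjoyment against future satiation. Rebounding bandits [1] model this trade-off with a linear dynamical system for each arm. Optimizing over the full horizon is expensive, so [1] optimizes over consecutive blocks of $w$ steps. This *$w$-lookahead policy* loses $O(1/w)$ per step, and it is the planner inside the learning algorithm of that paper.

The policy has an evident weakness: near the end of each block, it ignores the satiation that it leaves behind. The usual remedy is to plan $w$ steps ahead, execute one step, and plan again. We call this the *$w$-replanning policy*. It is proposed in [1, §4.3], where its analysis is left open. It solves $w$ times as many optimization problems, so one might expect it to do at least as well.

Our main contributions are: (i) an explicit three-armed instance on which replanning has a linear gap for arbitrarily long windows (§4.1); (ii) a linear lower bound for every window and every retention factor in $(0,1)$ (§4.2); (iii) an upper bound of matching order, and a construction in which replanning loses almost all of the reward (§4.3); and (iv) a lower bound matching the guarantee of [1] for the $w$-lookahead policy (§5). Thus neither sharper analysis nor replanning at every step improves that guarantee.

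## 2 Related Work

Rewards that recover with rest also appear in recharging bandits [2], blocking bandits [3] and recovering bandits [4], the last of which also uses block lookahead. Greedy play can be arbitrarily bad in such models [5]. It can also bunch slow arms together and crowd out a faster one [3], an inefficiency that we use below. Creating and avoiding conflicts through common divisors of periods is standard in periodic scheduling [6].

In control theory, replanning is known as economic model predictive control without terminal conditions. Under dissipativity and controllability assumptions, its loss vanishes as the window grows if a steady state is optimal [7]. The closest work to ours is that of Müller and Grüne [8]. They showed that this can fail when optimal behavior is periodic, and that executing several steps of each plan repairs it. Linear discounting is another repair [9]. For restless bandits in which a fixed fraction of many arms is pulled at each step, replanning is asymptotically optimal under mild assumptions [10].

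**Key Differences.** The observation that the end of a long window can dictate the first action is due to [8]. Their basic example is a three-state system with prescribed transitions and costs, in which the controller waits forever. Rebounding bandits offer much less freedom: every action is always available, and each arm has only three parameters. Our examples arise from competition among arms for time slots. Our upper bound uses the familiar method of inserting a step into an optimal plan [7, 9], but replaces dissipativity assumptions by a random insertion and a positive definite kernel. We know of no earlier analysis of replanning in rebounding bandits.

## 3 Rebounding Bandits Problem Setup

Arm $k\in[K]$ has a base reward $b_k$, an exposure influence factor $\lambda_k\ge0$ and a retention factor $\gamma_k\in[0,1)$. Exactly one arm is pulled at each time, and $u_{k,t}$ indicates whether it is arm $k$. Satiation levels and rewards are
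$$s_{k,1}=0,\qquad s_{k,t+1}=\gamma_k(s_{k,t}+u_{k,t}),\qquad \mu_{k,t}=b_k-\lambda_ks_{k,t}.$$
All parameters are known. A fixed pull sequence has the same expected reward in the noisy model of [1]. Our results therefore also hold there, for planners that use expected satiation levels.

A *plan* of length $n$ assigns arms to the next $n$ time steps, which we call slots $1,\dots,n$. Let $V_n(s)$ be the largest total reward of such a plan from the satiation vector $s$. For a policy $\pi$ with total reward $G_T(\pi)$, define
$$\mathrm{Gap}_T(\pi)=V_T(0)-G_T(\pi).$$

The $w$-lookahead policy $\pi^w$ computes an optimal plan of length $\min\{w,T-t+1\}$ at times $t=1,w+1,2w+1,\dots$ and executes all of it. The $w$-replanning policy $\rho^w$ computes such a plan at every time $t$ and executes its first slot. Both are greedy when $w=1$. All our results hold for every way of breaking ties.

**Additional Notation.** Let $\bar\lambda=\max_k\lambda_k$, $\bar\gamma=\max_k\gamma_k$ and $L=\bar\lambda\bar\gamma/(1-\bar\gamma)^2$. The guarantee in [1, §4.3] gives
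$$\mathrm{Gap}_T(\pi^w)\le L\lceil T/w\rceil. \tag{1}$$
Starting from a reachable state $s$ instead of $0$ lowers the value of any plan by an amount in $[0,L]$. Hence $V_n(0)$ is subadditive and $V_n(0)-L$ is superadditive. So $g^*=\lim_n V_n(0)/n$ exists, and
$$g^*n\le V_n(0),\qquad |V_n(s)-g^*n|\le L. \tag{2}$$
An *idle* arm has $b_k=\lambda_k=0$. A *spacing* is the time between consecutive pulls of the same arm. Proofs are in the appendices.

## 4 Replanning with Known Dynamics

### 4.1 A Three-Armed Example

**Theorem 1.** *Consider three arms with a sufficiently small common retention factor $\gamma>0$ and*
$$(b_1,\lambda_1)=(9,\,2\gamma^{-4}),\qquad (b_2,\lambda_2)=(6,\,\gamma^{-23/2}),\qquad (b_3,\lambda_3)=(2,\,2\gamma^{-1}).$$
*For every $w\in\{25,37,49,\dots\}$, the policy $\rho^w$ repeats the sequence $1233\,1333\,1333$ up to time $T-w$. Consequently $\mathrm{Gap}_T(\rho^w)\ge (T-w)/7-C$ for all $T\ge w$, where $C$ depends only on $\gamma$.*

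This sequence earns about $33$ per period. Delaying arm 2 once would give $1323\,1333\,1333$, which earns about $35$.

Long plans do separate arms 1 and 2. However, whichever of them is due now fits into the window one extra time if it is never delayed. The plan therefore pulls it and delays the other arm. When the other arm becomes due, the roles are reversed.

### 4.2 Is Any Window Long Enough?

Theorem 1 uses one residue class of windows and a small retention factor. Our main result removes both restrictions.

**Theorem 2.** *For every $\gamma\in(0,1)$ there are constants $\kappa,C>0$ and a finite family of instances, each with at most nine arms, all $\gamma_k=\gamma$ and $\bar\lambda=1$, with the following property. For every $w\ge1$, some instance in the family satisfies*
$$\mathrm{Gap}_T(\rho^w)\ge\kappa\,(T-w)-C\qquad\text{for all }T\ge w.$$

**Remark 1.** With $w=\sqrt T$, the $w$-lookahead policy has gap $O(\sqrt T)$ on the whole family. With $w=T/2$, it has gap $O(1)$. In both cases the worst gap of replanning is $\Omega(T)$.

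The construction has several slow arms and one fast arm. Each slow arm has a preferred period, and a plan must stretch or squeeze some of its spacings to fit it into the window. We tune the arm so that stretching is best one step before it is due, and squeezing is best when it is due. It is then never pulled early or late. Every optimal plan intends to shift the slow arms to make room for the fast one, but no shift is ever executed.

### 4.3 How Much Can Replanning Lose?

A single pull can lose nearly $\bar\lambda\bar\gamma/(1-\bar\gamma)$ to satiation, which is unbounded as $\bar\gamma\to1$. Long windows do remove this dependence on $\bar\gamma$.

**Theorem 3.** *For every instance and all $T\ge w\ge2$,*
$$\mathrm{Gap}_T(\rho^w)\le\Big(\frac{\bar\lambda}{2}+\frac{8L}{w-1}\Big)(T-w)+L.$$

This bound is additive. Once the planner inherits a history, there is no multiplicative counterpart.

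**Theorem 4.** *For every $\epsilon>0$ there are an integer $q$ and an instance, with base rewards in $[0,1]$, an idle arm and $g^*>0$, such that the following holds. Pull arms $1,\dots,K$ once in order, and then hand control to a policy.*

*(a) The greedy policy has long-run average reward at least $(1-\epsilon)g^*$.*

*(b) For every $w\equiv q+1\pmod{2q}$, the policy $\rho^w$ has long-run average reward at most $\epsilon g^*$.*

**Remark 2.** Theorems 1 and 2 start from zero satiation, whereas Theorem 4 uses the initial sweep. Such a sweep is how a learner would observe the base rewards. After it, the $w$-lookahead policy still earns at least $g^*-L/w$ per step in the long run, by (2).

## 5 The $w$-lookahead Policy

It remains to ask whether (1) itself is loose.

**Proposition 1.** *For every $\gamma\in[0.9,1)$ there is a two-armed instance with $\bar\gamma=\gamma$ and $\bar\lambda=1$ such that, for all $w\ge1/(1-\gamma)$,*
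$$\liminf_{T\to\infty}\ \mathrm{Gap}_T(\pi^w)/T\ \ge\ L/(5000\,w).$$

Let $\Gamma(\pi)$ be the supremum of $\limsup_T\mathrm{Gap}_T(\pi)/T$ over all instances with $\bar\lambda\le\lambda$ and $\bar\gamma\le\gamma$. Rescaling all $b_k$ and $\lambda_k$ changes neither policy. So (1), Proposition 1, Theorem 3, and Theorem 2 with retention factor $0.9$ give the following.

**Corollary 1.** *For $\gamma\in[0.9,1)$ and $w\ge(1-\gamma)^{-2}$, with absolute implied constants,*
$$\Gamma(\pi^w)=\Theta\Big(\frac{\lambda}{(1-\gamma)^2\,w}\Big),\qquad\Gamma(\rho^w)=\Theta(\lambda).$$

## 6 Conclusions

The $1/w$ rate of lookahead planning depends on carrying out the plan. With one-step execution, the worst-case loss per step stays bounded away from zero for every window.

Several questions remain. The constant $\kappa$ in Theorem 2 is very small, and we have not tried to optimize it. We do not know whether a single instance can defeat all windows, whether two arms suffice for Theorem 1, or whether Theorem 4 holds without the initial sweep.

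## A Proof of Theorem 1

We use the following consequence of (2), here and in Appendix B:

(★) If a policy earns at most $(g^*-\kappa)(T-w)+C'$ up to time $T-w$, then its gap is at least $\kappa(T-w)-C'-L$.

Write $w=12N+1$ with $N\ge2$. Implied constants in this appendix are absolute. Assume inductively that the history before time $t$ follows the stated sequence.

Call a plan *admissible* if, together with the history, it gives arm 1 spacings of at least $4$ and arm 2 spacings of at least $12$. A pull that violates this has reward at most $9-\gamma^{-1/2}$. Replacing it by arm 3 creates only $O(1)$ of new satiation cost. So optimal plans are admissible.

In particular, arm 3 is pulled unless $t\equiv1\pmod4$ or $t\equiv2\pmod{12}$. We treat these remaining times first with rounded rewards, and then control the rounding uniformly in $w$.

### A.1 Rounded Rewards

In an admissible plan, round the rewards as follows.

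- Arm 1 earns $7$ after a spacing of $4$, and $9$ otherwise.
- Arm 2 earns $6$.
- Arm 3 earns $0$ directly after another pull of arm 3, and $2$ otherwise.

Each reward is rounded up by $O(\sqrt\gamma)$. Let $\tilde V$ be the rounded value of the plan, and let $N_k$ count its pulls of arm $k$. Let $a$ count its pulls of arms 1 and 2 that are not directly followed by arm 3 within the plan. Let $z=1$ if arm 3 earns $2$ in slot 1, and $z=0$ otherwise. Then arm 3 earns $2(N_1+N_2-a+z)$.

Let $o\le0$ be the slot of the last pull of arm 1 in the history, and let $e$ be its last pull up to slot $w$. If $t=1$, put $o=f-5$, where $f$ is the first slot given to arm 1. After a spacing $d$, the rounded reward of arm 1 plus $2$ is at most $2d+1$, with equality for $d\in\{4,5\}$. Therefore
$$\tilde V\le N_1+8N_2+2(e-o-a+z), \tag{3}$$
with equality if all spacings of arm 1 are $4$ or $5$.

Consider two plans, with arm 3 in all unlisted slots.

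- Plan P puts arm 1 in $1,5,\dots,w$ and arm 2 in $11,23,\dots,w-2$. It has $N_1=3N+1$, $N_2=N$ and $a=1$, so $\tilde V=35N+1-2o$.
- Plan Q puts arm 2 in $1,13,\dots,w$. It puts arm 1 in $5$ and $10$, then in $15,19,\dots,w-6$, and finally in $w-1$. It has $N_1=3N-1$, $N_2=N+1$ and $a=2$, so $\tilde V=35N+3$ when $o=0$.

Every plan has $e-a\le w-1$. Hence
$$N_1\le3N\ \text{ and }\ N_2\le N\quad\Longrightarrow\quad\tilde V\le35N+2(z-o). \tag{4}$$

*Case $t\equiv1\pmod4$, $t>1$.* Here $o=-3$ and $z=0$, and P has value $35N+7$. Arm 2 cannot take slot 1, so $N_2\le N$. A plan that does not start with arm 1 has $N_1\le3N$. By (4), its value is at most $35N+6$.

*Case $t\equiv2\pmod{12}$.* Here $o=0$, and Q has value $35N+3$. A plan that does not start with arm 2 starts with arm 3. By (4), its value is at most $35N+2$.

*Case $t=1$.* Plan P has value $35N+9$. Consider a plan that does not start with arm 1. If it never pulls arm 1, its value is at most $8N+10$. Otherwise $N_1\le3N$ and $o\ge-3$.

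If $N_2\le N$, then (4) gives $\tilde V\le35N+8$. If $N_2=N+1$, then arm 2 occupies slots $1$ and $w$, and $z=0$. Slot $w$ contributes $1$ to $a$, and each of the events $f=2$ and $e=w-1$ contributes another $1$. So $e-f-a\le w-6$, and (3) again gives $\tilde V\le35N+8$.

In every case, a wrong first action puts $\tilde V$ at least $1$ below its maximum.

### A.2 The Rounding Error

Take an admissible plan whose rounded value is $\Delta\ge0$ below the maximum. The maximum is at least $35N$, and $e-o\le w+4$. So (3) yields
$$(3N+1-N_1)+8(N+1-N_2)+2a\le\Delta+21,$$
and all three terms on the left are nonnegative.

Attach the interval $[j,j+3]$ to each slot $j$ of arm 1, and $[j,j+11]$ to each slot $j$ of arm 2. Intervals of the same kind are disjoint. Mark a slot if it is counted by $a$, or if it is not covered by intervals of both kinds. There are $O(1+\Delta)$ marked slots.

In an unmarked stretch of length at least $24$, arm 1 has period $4$, arm 2 has period $12$, and the two are never adjacent. Such a stretch is a segment of the two-sided periodic sequence $W$ with period $1323\,1333\,1333$. Splitting everything else into single slots, we write the plan as $O(1+\Delta)$ segments of $W$.

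Let $\theta$ be the mean rounding error per slot in $W$. In the $i$-th slot of a segment, the rounding error differs from its counterpart in $W$ by $O(\sqrt\gamma)$ for $i\le12$, and by $O(\gamma^{i-23/2})$ for $i>12$. An incomplete period contributes a further $O(\sqrt\gamma)$. The true value of the plan is thus
$$\tilde V-\theta w+O\big(\sqrt\gamma\,(1+\Delta)\big).$$
For small $\gamma$, every plan with $\Delta\ge1$ is therefore worse than a plan with $\Delta=0$. This completes the induction.

Up to time $T-w$, the policy earns at most $\frac{33}{12}(T-w)+O(1)$. The sequence $W$ shows that $g^*\ge\frac{35}{12}-O(\sqrt\gamma)$. Now apply (★). ∎

## B Proof of Theorem 2

Fix $\gamma$, and let $m$ be a sufficiently large odd integer depending only on $\gamma$. Asymptotic notation refers to $m\to\infty$ and is uniform in $w$ and $t$. We first treat $w\ge w_0:=m^6$.

### B.1 A Single Arm

For an integer $p\ge2$ and $\alpha,\beta>0$, put $c=\alpha+\beta$, $h=c\gamma/(1-\gamma)$ and $g=\beta+h$. An arm of *type* $(p,\alpha,\beta)$ has retention factor $\gamma$ and
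$$\lambda=\frac{c}{\gamma^{p-1}(1-\gamma)^2},\qquad b=gp+\frac{\lambda\gamma^p}{1-\gamma^p}.$$
Define $\psi(d)=g(d-p)+\lambda(\gamma^d-\gamma^p)$. Then $\psi(p-1)=\alpha$, $\psi(p)=0$ and $\psi(p+1)=\beta$. The second difference of $\psi$ at $d$ is $c\gamma^{d-p}$. Hence, for $j\ge1$,
$$\psi(p+j)\ge\beta j,\qquad\psi(p-j)\ge\alpha j+c(j-1). \tag{5}$$
Let $\eta=\lambda\sum_{j\ge2}j\gamma^{j(p-1)}=O(c\gamma^p)$.

**Lemma 1.** *Suppose the arm is pulled at $t_0<\dots<t_N$, and all spacings up to $t_0$, if any, equal $p$. Let $\Psi=\sum_i\psi(t_i-t_{i-1})$, and let $I$ count the spacings different from $p$. The pulls $t_1,\dots,t_N$ earn at most*
$$g(t_N-t_0)-\Psi+\eta(1+I).$$
*If all spacings are at least $p-1$, they earn at least $g(t_N-t_0)-\Psi-\eta(1+I)$.*

*Proof.* Let $d_j$ be the distance from a pull to its $j$-th predecessor, with $d_j=\infty$ if there is none. The pull earns
$$gd_1-\psi(d_1)+\lambda\sum_{j\ge2}(\gamma^{jp}-\gamma^{d_j}).$$
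For fixed $j$, we have $d_j=jp$ for all but at most $j(1+I)$ pulls. Each exceptional summand is at most $\gamma^{jp}$. It is at least $-\gamma^{j(p-1)}$ if all spacings are at least $p-1$. ∎

Define
$$\phi(D)=\max\{\beta D,-\alpha D\},\qquad\Phi(y)=\min_{D\equiv y\ (\mathrm{mod}\ p)}\phi(D),\qquad F(y)=gy-\Phi(y).$$
By (5) and subadditivity of $\phi$, we have $\Psi\ge\Phi(t_N-t_0)$. The increments of $\Phi$ lie in $[-\alpha,\beta]$, so those of $F$ lie in $[h,g+\alpha]$.

### B.2 The Instance

Choose $n\in\{2,\dots,7\}$ with $w-n\equiv\pm3\pmod8$. This is possible because $w-3$ and $w-5$ cannot both lie in $\{0,1\}$ modulo $8$. Set
$$p_k=8m(m+k)\ \ (k\le n-2),\qquad p_{n-1}=8(m^2+1),\qquad p_n=8(m^2+2),\qquad c_k=m^{-6k}.$$
For $k\le n$, let $x_k\in[p_k]$ satisfy $x_k\equiv w-k\pmod{p_k}$. The *slow* arm $k$ has type $(p_k,\alpha_k,\beta_k)$, where
$$\alpha_k=c_k\,(x_k-\tfrac12)/p_k,\qquad\beta_k=c_k-\alpha_k.$$
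The *fast* arm $n+1$ has type $(2m,\,c_{n+1}/2,\,c_{n+1}/2)$, and arm $n+2$ is idle. Only finitely many instances arise as $w$ varies.

For a slow arm, dropping the subscript, $\beta y-\alpha(p-y)=c(y-x+\frac12)$. So $\Phi(x-1)=\beta(x-1)$ and $\Phi(x)=\alpha(p-x)$, which gives
$$\beta+\Phi(x-1)-\Phi(x)=\alpha+\Phi(x)-\Phi(x-1)=c/2. \tag{6}$$

**Claim.** *Up to time $T-w$, the policy $\rho^w$ pulls each slow arm $k$ exactly at the times congruent to $k$ modulo $p_k$.*

These times are distinct for different arms, because $8$ divides every $p_k$. Assume the Claim holds before time $t$, and consider plans made at time $t$.

Let $\ell_k\in[p_k]$ be the slot in which arm $k$ is next due, so that $\ell_k\equiv k-t+1\pmod{p_k}$. Call arm $k$ *new* if it has not yet been pulled, that is, if $k\ge t$. Put $e_k=w+1-k$ and
$$U_k=\begin{cases}b_k+F_k(e_k-\ell_k)&\text{if $k$ is new},\\ F_k(e_k-\ell_k+p_k)&\text{otherwise},\end{cases}\qquad\quad U=g_{n+1}w+\sum_{k\le n}U_k.$$

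### B.3 Upper Bounds for All Plans

Let $R_k$ be the reward that a plan collects from arm $k$. History only lowers rewards, and $\eta_{n+1}\le c_{n+1}/4$. So Lemma 1 gives
$$R_{n+1}\le g_{n+1}w+b_{n+1}+\eta_{n+1}=g_{n+1}w+o(c_n). \tag{7}$$

Say that a slow arm $k$ is *on schedule* in a plan if:

- its last pull is in slot $e_k$;
- it takes slot 1 if and only if $\ell_k=1$; and
- if it is new, its first pull is in slot $\ell_k$.

**Lemma 2.** *The following bounds hold up to an additive $o(c_n)$.*

*(a) In every plan, $R_k\le U_k+O(c_k)$.*

*(b) If arms $1,\dots,k-1$ are on schedule, then $R_k\le U_k$. If in addition arm $k$ is not on schedule, then $R_k\le U_k-\min\{h_k,c_k/2\}$.*

*(c) If arms $1,\dots,k-1$ are on schedule, and arm $k$ is not new, has $\ell_k\ge3$ and takes slot 1, then $R_k\le U_k-3c_k/2$.*

*Proof.* If the arm is never pulled, the bounds hold because $U_k=\Omega(c_kw)$. Otherwise let $f$ and $e$ be its first and last slots. We drop the subscript $k$ except on $e_k$.

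Since $\min\{\alpha,\beta\}\ge c/(2p)$, we have $\eta I=O(p\gamma^p)\Psi$. Suppose $\Psi\ge\Psi_0$ for some $0\le\Psi_0=O(pc)$. Then the upper bound in Lemma 1 is at most $g(t_N-t_0)-\Psi_0+o(c_n)$, because $p\ge8m^2$. We omit this error from now on.

Taking $\Psi_0=\Phi(t_N-t_0)$ gives $R\le b+F(e-f)$ for a new arm, and $R\le F(e-\ell+p)$ otherwise. This proves (a), since $e\le e_k+6$, and $f\ge\ell-6$ for a new arm.

Now suppose the earlier arms are on schedule. They fill the last $k-1$ slots, so $e\le e_k$. If arm $k$ is new, they also fill the slots before $\ell$, so $f\ge\ell$. Hence $R\le U_k$, and strictness in either inequality costs at least $h$. It remains to treat an arm that is not new and deviates in slot 1.

*Late pull: $\ell=1$ and $f>1$.* By (5),
$$\Psi\ge\beta(f-1)+\Phi(e-f)\ge\beta+\Phi(e-2).$$
The resulting bound on $R$ increases with $e$, so we may set $e=e_k$. Since $e_k-1\equiv x\pmod p$, equation (6) gives $R\le U_k-c/2$.

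*Early pull: $\ell=1+j$ with $j\ge1$, and $f=1$.* By (5),
$$\Psi\ge\alpha j+c(j-1)+\Phi(e-1).$$
Again set $e=e_k$. The corresponding penalty in $U_k$ is $\Phi(x-j)\le\Phi(x-1)+\alpha(j-1)$. So (6) gives $R\le U_k-c(j-\frac12)$. This proves (b) and (c). ∎

### B.4 A Plan That Attains the Bounds

Call $y\in\mathbb Z^n$ *separated* if its entries are distinct modulo $8$. The slow arms *run on* $y$ if arm $k$ occupies the slots congruent to $y_k$ modulo $p_k$.

**Lemma 3.** *Suppose $y$ and $y+D$ are separated and $|D_k|\le p_k$ for all $k$. Starting at any slot, the slow arms can pass from running on $y$ to running on $y+D$ within $O(m^5)$ slots, without two arms sharing a slot. Arm $k$ uses $|D_k|$ spacings equal to $p_k+\operatorname{sign}(D_k)$, and its other spacings equal $p_k$.*

*Proof.* Split $D$ into $O(m^2)$ shifts with entries in $\{0,\pm8\}$, followed by one shift with entries in $[-8,8]$, keeping the signs of $D$. All intermediate vectors are separated. It therefore suffices to perform a shift with $|D_k|\le8$ within $O(m^3)$ slots.

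In the unshifted schedule, call two pulls of different arms *close* if they are at most $16$ slots apart. We have $\gcd(p_i,p_k)\le|p_i-p_k|\le40m$, so $\operatorname{lcm}(p_i,p_k)>m^3$. An interval of $m^3$ slots thus contains at most $33\binom72$ close pairs. Put $P=\max_kp_k\le9m^2$. For large $m$, some subinterval $[a,a+12P]$ contains no close pair.

For each arm, make the required changes to spacings that lie inside $[a+P,a+11P]$. There are at least nine such spacings. Each pull moves by at most $8$, so a collision could only come from a close pair. Both members of such a pair lie before $a+P$, or both lie after $a+11P$. In the first case they run on $y$, and in the second on $y+D$. Neither allows a collision. ∎

**Lemma 4.** *Some plan has value at least $U-\delta-o(c_n)$, where $\delta=0$ if $\ell_n\le2$ and $\delta=c_n$ otherwise.*

*Proof.* The vectors $\ell=(\ell_k)$ and $(e_k)$ are separated. Choose $D_k\equiv e_k-\ell_k\pmod{p_k}$ with $\phi_k(D_k)=\Phi_k(e_k-\ell_k)$; then $|D_k|<p_k$. We first find $D'$ such that $\ell+D'$ is separated, its last two entries have the same parity, and
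$$\sum_k\big(\phi_k(D'_k)+\phi_k(D_k-D'_k)-\phi_k(D_k)\big)\le\delta. \tag{8}$$

If $\ell_n\ge2$, take $D'=(0,\dots,0,1)$. The $\ell_k$ form at most seven consecutive classes modulo $8$, so the first two requirements hold. The left side of (8) is at most $c_n$, and it is zero if $D_n\ge1$. When $\ell_n=2$, we have $D_n=x_n-1\ge1$, because $x_n\equiv\pm3\pmod8$.

If $\ell_n=1$, take $D'_n=D_n$. Modulo $8$, we have $\ell_k\equiv k+1-n$, and $e_n$ is $4$ or $6$. So $e_n$ has the same parity as $\ell_{n-1}\equiv0$. If some arm $k$ has $\ell_k\equiv e_n$, then $k\le n-2$ and $k\equiv w$, so $e_k\equiv1\equiv\ell_n$. For that arm take $D'_k=D_k$, so that the two arms exchange classes. Set all other entries of $D'$ to zero. The left side of (8) is then zero.

The plan runs on $\ell$ for $2P$ slots and then passes to $\ell+D'$. It stays there until the last $O(m^5)$ slots, and passes to $\ell+D$ before slot $w-2P$. Arm $k$ then ends in slot $e_k$. By Lemmas 1 and 3 and by (8), the slow arms earn at least $\sum_kU_k-\delta-o(c_n)$.

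In the middle part, arms $n-1$ and $n$ use slots of one parity. Each other slow arm uses a single class modulo $m$. Since $m$ is odd and $m>5$, some class modulo $2m$ is unused. Give that class to the fast arm throughout the middle part, and give all remaining slots to the idle arm.

Each pull of the fast arm earns at least $2mg_{n+1}$, apart from the effect of the history. That effect totals $O(\lambda_{n+1}\gamma^{2P})=o(c_n)$. So the fast arm earns at least $g_{n+1}(w-O(m^5))-o(c_n)=g_{n+1}w-o(c_n)$. ∎

### B.5 Completing the Proof

*Proof of the Claim.* Take an optimal plan, and suppose that $k<n$ is the first arm that is not on schedule. By Lemma 2 and (7), the plan has value at most $U-\Omega(c_k)+O(c_{k+1})$. This contradicts Lemma 4. So arms $1,\dots,n-1$ are on schedule.

If $\ell_n\le2$, Lemmas 2(b) and 4 show that arm $n$ is also on schedule. Suppose $\ell_n\ge3$. If arm $n$ is new, then $t<n$ and slot 1 belongs to arm $t$. If it is not new, Lemmas 2(c) and 4 exclude it from slot 1. In all cases the Claim holds at time $t$.

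*The loss.* The middle part of the plan in Lemma 4 shows that $g^*\ge\sum_{k\le n+1}g_k$. Let $T'=T-w$. By the Claim, slow arm $k$ earns at most $g_kT'$ plus a constant up to time $T'$.

Suppose that by then the fast arm has $N$ pulls, reward $R$, and $I$ spacings different from $2m$. We have $\gcd(2m,p_{n-1})=\gcd(2m,p_n)=2$. So a run of $p_{n-1}p_n$ pulls at spacing $2m$ would meet every class of its own parity, both modulo $p_{n-1}$ and modulo $p_n$. One of $n-1$ and $n$ has that parity, so the Claim rules out such a run.

Thus $R\le b_{n+1}N\le b_{n+1}p_{n-1}p_n(1+I)$. Lemma 1 also gives
$$R\le g_{n+1}T'-c_{n+1}I/4+b_{n+1}+\eta_{n+1}.$$
Eliminating $I$ gives $R\le(g_{n+1}-\kappa)T'+C'$, where $\kappa>0$ and $C'$ depend only on the instance. Now apply (★).

*Short windows.* Use an idle arm and one arm with $\lambda=1$ and base reward $b>0$. Pulling the latter sufficiently rarely shows that $g^*>0$.

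For $w=1$, take $b=\gamma/(1-\gamma)$. Greedy always pulls this arm and receives $b\gamma^{t-1}$ at time $t$, so its total reward is bounded.

For $2\le w<w_0$, take $b=\gamma^{w_0}$. A second pull inside one window has negative reward, so an optimal plan has at most one pull. Once the satiation is positive, slot $w$ is strictly better than slot 1 for that pull. So $\rho^w$ pulls the arm at most once up to time $T-w$.

In both cases (★) applies. Finally, rescale each instance so that $\bar\lambda=1$, and take the worst constants over the finite family. ∎

## C Proof of Theorem 3

We show that, for every reachable $s$ and every $n\ge1$,
$$V_{n+1}(s)-V_n(s)\ge g^*-\bar\lambda/2-8L/n. \tag{9}$$

Take an optimal plan of length $n$, and let $x_k$ be the fraction of its slots given to arm $k$. Choose arm $k$ with probability $x_k$, and insert it after an independent, uniformly random slot. Put $S_k=\gamma_k/(1-\gamma_k)$. The insertion has three effects.

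- Given $k$, the new pull adds $b_k$. Its expected interaction with the old pulls costs at most $2\lambda_kS_kx_k$, and its expected interaction with $s$ costs at most $L/n$.
- Two old pulls of arm $k$ at distance $d$ are moved apart with probability $d/n$. This saves $\lambda_k(1-\gamma_k)\gamma_k^d$.
- The interaction of the old pulls with $s$ can only decrease.

Write $\sum^{(k)}$ for a sum over pairs of old pulls of arm $k$, with $d$ their distance. Let $H_k(d)=(1+(1-\gamma_k)|d|)\gamma_k^{|d|}$. Since $V_n(s)\le\sum_k\big(nx_kb_k-\lambda_k\sum^{(k)}\gamma_k^d\big)$, we obtain
$$V_{n+1}(s)-V_n(s)\ge\frac{V_n(s)-L}{n}+\sum_k\lambda_k\Big(\frac1n{\sum}^{(k)}H_k(d)-2S_kx_k^2\Big). \tag{10}$$

Fix $k$ and drop the subscript. The kernel $E(d)=\gamma^{|d|}$ on $\mathbb Z$ has a positive Fourier transform. Its self-convolution is $(E*E)(d)=\big(|d|+\frac{1+\gamma^2}{1-\gamma^2}\big)\gamma^{|d|}$. Therefore
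$$H=(1-\gamma)\,E*E+\frac{\gamma(1-\gamma)}{1+\gamma}\,E$$
is positive definite. Moreover, $\sum_{d\in\mathbb Z}H(d)=1+4S$ and $\sum_{d\ge1}dH(d)\le3B$, where $B=\gamma/(1-\gamma)^2$.

View $H$ as an $n\times n$ Toeplitz matrix, and let $u\in\{0,1\}^n$ indicate the pulls of the arm. Then
$$\mathbf 1^\top H\mathbf 1\le n(1+4S),\qquad u^\top H\mathbf 1\ge nx(1+4S)-6B.$$
Expanding $(u-x\mathbf 1)^\top H(u-x\mathbf 1)\ge0$ gives $u^\top Hu\ge nx^2(1+4S)-12xB$. Hence
$${\sum}^{(k)}H(d)=\tfrac12(u^\top Hu-nx)\ge2nSx^2-nx/2-6xB.$$
Substituting into (10) and using (2) proves (9).

At each time $t\le T-w$, the policy earns $V_w(s_t)-V_{w-1}(s_{t+1})$. In the last $w$ steps it earns $V_w(s_{T-w+1})$. So
$$G_T(\rho^w)=V_w(0)+\sum_{t=2}^{T-w+1}\big(V_w(s_t)-V_{w-1}(s_t)\big).$$
The theorem follows from (9) and (2). ∎

## D Proof of Theorem 4

Let $m\ge5$ be odd, $q=m^2$ and $n=q-2m$.

- Arm $j\in[n]$ has $b_j=2^{j-n-1}$ and $p_j=q$.
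- Arm $n+1$ has $b_{n+1}=1$ and $p_{n+1}=2m$.
- Arm $n+2$ is idle.

For $k\le n+1$, set $\gamma_k=\gamma$ and $\lambda_k=\gamma^{1/2-p_k}$. We take $\gamma$ small after fixing $m$, and implied constants depend only on $m$. Write $w=Nq+1$ with $N$ odd.

We show by induction that, up to time $T-w$, the pulls repeat the sequence $1,2,\dots,n+1$ followed by $2m-1$ idle steps. The initial sweep is a prefix of this sequence.

A pull of arm $k$ after a spacing below $p_k$ has negative reward, so optimal plans contain none. Call plans without such pulls *admissible*. At the $2m-1$ idle times of each period, only the idle arm is admissible.

**Times $t\equiv i\pmod q$ with $i\in[n]$.** Let $N_k$ count the pulls of arm $k$ in an admissible plan, and let $M_k$ be the largest possible value of $N_k$. Define the *shortfall* of the plan as $\Delta=\sum_{k\le n+1}b_k(M_k-N_k)$.

The number $I_k$ of spacings in the plan that exceed $p_k$ is at most $w-p_k(N_k-1)=O(1+M_k-N_k)$. The distance from a pull to its $j$-th predecessor is at least $jp_k$, with equality for all but $j(1+I_k)$ pulls. So arm $k$ earns
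$$N_k(b_k-r_k)+O\big(\sqrt\gamma\,(1+I_k)\big),\qquad\text{where } r_k=\lambda_k\sum_{j\ge1}\gamma^{jp_k}=O(\sqrt\gamma).$$
The value of the plan is therefore $\sum_kM_k(b_k-r_k)-\Delta+O(\sqrt\gamma\,(1+\Delta))$.

We have $M_i=N+1$, and $M_j=N$ for the other $j\in[n]$. A plan that does not start with arm $i$ has $N_i\le N$, so its shortfall is at least $b_i$. We construct a plan with smaller shortfall.

Give arm $i$ the slots $1,q+1,\dots,w$. Give arm $n+1$ the slots $2,\,2+2m,\,2+4m,\dots$. This is admissible, because arm $n+1$ was last pulled $2m-1+i$ steps ago. It attains $M_{n+1}$, because $w-1\equiv m\pmod{2m}$.

There are $q-1-m\ge n-1$ integers in $[2,q]$ that are not congruent to $2$ modulo $m$. Assign them in increasing order to the arms $i+1,\dots,n,1,\dots,i-1$, and let $y_j$ be the one assigned to arm $j$. Run arm $j$ at period $q$, starting in slot $y_j$ if $j>i$ and in slot $y_j+q$ if $j<i$. Leave all other slots idle.

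This plan has no collisions, and it is admissible because $y_j\ge j-i+1$ for $j>i$. Its shortfall is $\sum_{j<i}b_j=b_i-b_1$. For small $\gamma$, every optimal plan therefore starts with arm $i$.

**Times $t\equiv n+1\pmod q$.** Only arm $n+1$ and the idle arm are admissible in slot 1. Suppose an optimal plan starts with the idle arm.

Every slot is within distance $2m-1$ of a past or planned pull of arm $n+1$. Otherwise, giving that slot to arm $n+1$ would gain at least $1-\frac12-O(\sqrt\gamma)>0$. The arm was last pulled $q$ steps ago, so its first two planned slots satisfy $1<f\le2m$ and $f'-f<4m$.

Moving the pull from slot $f$ to slot 1 then gains at least
$$\lambda_{n+1}(1-\gamma^{f-1})\Big(\gamma^{4m}-\frac{\gamma^q}{1-\gamma}\Big)>0.$$
This contradiction completes the induction.

**Average rewards.** Since $\sum_{j\le n}b_j<1$, replanning earns at most $2/m^2$ per step in the long run. Admissibility of optimal plans gives $g^*\le1/(2m)+1/m^2$.

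Greedy never accepts a negative reward. It pulls arm $n+1$ every $2m$ steps, since that arm then pays $1-O(\sqrt\gamma)>\frac12$. So its long-run average, and hence $g^*$, is at least $(1-O(\sqrt\gamma))/(2m)$. Taking $m$ large and then $\gamma$ small proves both parts. ∎

## E Proof of Proposition 1

Let $S=\gamma/(1-\gamma)$. Use an idle arm and one arm with $\lambda=1$ and $b=S$. Then $L=S^2/\gamma$.

Put $y_t=s_t-S/2$, so that $y_{t+1}=\gamma(y_t+u_t-\frac12)$. Since $(u_t-\frac12)^2=\frac14$, direct expansion gives
$$u_t(S-s_t)=\frac S4+\frac18+\frac{y_{t+1}-y_t}{2(1-\gamma)}-\frac12\Big(\frac{y_{t+1}^2}{\gamma^2}-y_t^2\Big),$$
$$(1+\gamma)(\gamma y_t^2+y_{t+1}^2)=\frac{\gamma^2}4+\gamma(y_t+y_{t+1})^2.$$
Sum both identities over $t$ and eliminate $\sum_ty_t^2$. Every policy then satisfies
$$G_T=AT-\frac{1-\gamma}{2\gamma(1+\gamma)}\sum_{t\le T}(s_t+s_{t+1}-S)^2+O(1), \tag{11}$$
where $A$ and the implied constant depend only on $\gamma$. When the two arms alternate, $y_t+y_{t+1}$ is multiplied by $\gamma$ at each step. Hence $A=g^*$.

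Consider a complete block of $\pi^w$. If it has no idle step, the satiation after it is at least $S(1-\gamma^w)\ge0.63S$.

Otherwise, let its last idle step be at time $t$ and be followed by $j$ pulls. Replacing that step by a pull changes the value of the block by $S\gamma^j-s_t$. By optimality, $s_t\ge S\gamma^j$. The satiation after the block is then at least
$$S(\gamma^{2j+1}+1-\gamma^j)\ge S\Big(1-\frac1{4\gamma}\Big)\ge0.63S.$$

So every block after the first starts at a time $t$ with $s_t\ge0.63S$. For integers $0\le j\le0.08/(1-\gamma)$, we have $j<w$ and $\gamma^j\ge0.92$. Therefore
$$s_{t+j}+s_{t+j+1}\ge0.63\cdot1.9\cdot0.92\,S\ge1.1S.$$
By (11), each such complete block loses at least
$$\frac{1-\gamma}{2\gamma(1+\gamma)}\cdot\frac{0.08}{1-\gamma}\cdot\frac{S^2}{100}\ \ge\ \frac{L}{5000}.$$
There are $\lfloor T/w\rfloor-1$ of these blocks, which proves the proposition. ∎
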